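# Slow Constraint Control of Suslov Systems on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Suslov's problem with the nonholonomic constraint vectors $\xi$ used as the control. The configuration space is any connected Lie group of dimension $n\ge2$, the Lagrangian is any positive definite left-invariant kinetic energy, and there are $1\le k\le n-1$ homogeneous linear constraints. We prove that any two states in the same connected component of a positive energy level, configuration included, can be joined while $\dot\xi$ and any fixed number of its derivatives stay below an arbitrarily small $\varepsilon$. For compact groups, with the initial and terminal $\xi$ in a fixed compact set, time $O(\varepsilon^{-2})$ suffices. For the rigid body with one constraint, time $O(\varepsilon^{-1})$ suffices, and this order is optimal.

## 1 Introduction

Nonholonomic systems are usually controlled by applying forces or by prescribing the motion of some coordinates [2, 3]. Putkaradze and Rogers [1] proposed moving the nonholonomic constraint instead. They treated Suslov's problem, in which the body angular velocity $\Omega$ of a rigid body must stay orthogonal to a vector $\xi$, and took $\dot\xi$ as the control. Their theorem [1, Section 4.2] concerns the pair $(\Omega,\xi)$ on a fixed energy level. It gives controllability when the inertia tensor is scalar, and accessibility otherwise.

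If $\dot\xi$ may be arbitrarily large, their bracket computation already yields controllability of $(\Omega,\xi)$ for every inertia tensor, because large controls along bracket-generating fields overcome any drift [5]. A limit on the steering rate makes the question harder. For a typical frozen $\xi$, almost every motion tends to a stable steady rotation, and the opposite rotation is unstable [4]. Thus the drift is not recurrent, and the classical small-control theorems [5] do not apply. The recent results of Kryzhevich and Stepanov [6] require either a nonwandering drift or large controls.

We show that a limit on the steering rate removes no reachable states. This holds for every connected Lie group of dimension $n\ge2$, every positive definite left-invariant kinetic energy, and any number $1\le k\le n-1$ of homogeneous constraints. It also holds with the configuration included in the state. For $k\le n-2$, equality of the positive energies is the only condition needed to join two states. For $k=n-1$, an orientation sign must also agree. We obtain bounds on the steering time for compact groups, and the optimal order for the rigid body with one constraint.

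The main observation is that some position of the constraint always makes the free reduced motion preserve volume. One can steer slowly to this position, rearrange the velocity there, and steer slowly away.

Several tools come from earlier work. Criteria for invariant volumes in Suslov systems are due to Kozlov and Jovanović [7, 8]; see also [9]. Topological arguments for zeros of quadratic vector fields appear in [4, 10]. Our local lemma is a quantitative form of the second-variation argument behind the Goh condition [11, Chapter 20], and the conversion of chains with small jumps into controlled trajectories is a theme of [12]. Isoperimetric growth of reachable sets is used for incompressible flows in [13, 14], and the semigroup viewpoint on Lie groups follows [15].

Section 2 sets up the equations and the class of controls. Section 3 treats an arbitrary group and ends with the main result, Theorem 3.5.1. Section 4 determines the order of the steering time for the rigid body in Theorem 4.3.1. Section 5 lists what remains open.

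## 2 Background: Suslov's Equations and Slow Controls

### 2.1 The Equations of Motion

Let $G$ be a connected Lie group of dimension $n\ge2$ with Lie algebra $\mathfrak g$. Let $\mathbb I:\mathfrak g\to\mathfrak g^*$ be symmetric and positive definite, and fix $1\le k\le n-1$. For linearly independent $\xi_1(t),\dots,\xi_k(t)\in\mathfrak g^*$, Lagrange-d'Alembert's principle gives

$$
\dot g=g\Omega,\qquad \mathbb I\dot\Omega=\mathrm{ad}^*_\Omega\mathbb I\Omega+\sum_{i=1}^k\lambda_i\xi_i,\qquad \langle\xi_i,\Omega\rangle=0. \tag{2.1}
$$

We identify $\mathfrak g^*$ with $\mathfrak g$ using the inner product $(a,b)=\langle\mathbb Ia,b\rangle$. Orthogonality and transposes refer to this inner product. Define the quadratic map $E:\mathfrak g\to\mathfrak g$ by

$$
(E(v),w)=(v,[v,w]). \tag{2.2}
$$

Since $(E(v),v)=0$, the energy $\frac12|\Omega|^2$ is conserved for every $\xi(t)$. We fix a positive energy and rescale time so that the velocity, now called $v$, has unit length. This multiplies the derivatives of $\xi$ by fixed constants only.

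Regard $\xi=(\xi_1,\dots,\xi_k)$ as a point of the open set $\Xi$ of injective linear maps $\mathbb R^k\to\mathfrak g$. This set is connected because $k<n$. Let $P_\xi$ be the orthogonal projection onto $D_\xi=\ker\xi^{\mathsf T}$. The last two equations of (2.1) become

$$
\dot v-E(v)\in\operatorname{im}\xi,\qquad \xi^{\mathsf T}v=0. \tag{2.3}
$$

Differentiating the constraint determines the multipliers and gives the control system

$$
\dot g=gv,\qquad \dot v=P_\xi E(v)-\xi(\xi^{\mathsf T}\xi)^{-1}u^{\mathsf T}v,\qquad \dot\xi=u. \tag{2.4}
$$

The reduced and full state spaces are

$$
M=\{x=(v,\xi):\ |v|=1,\ \xi\in\Xi,\ \xi^{\mathsf T}v=0\},\qquad N=G\times M.
$$

Thus $M$ is a bundle over $\Xi$ whose fibers are spheres of dimension $n-k-1$. It is connected if $k\le n-2$. If $k=n-1$, it has two components, distinguished by the orientation of $(v,\xi_1,\dots,\xi_k)$, and each projects bijectively onto $\Xi$. Solutions of (2.4) exist as long as $\xi(t)\in\Xi$.

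Distance on $N$ means $\operatorname{dist}_G(g,g')+|v-v'|+|\xi-\xi'|$, where $\operatorname{dist}_G$ is the left-invariant Riemannian distance. For $K\subset\Xi$, a state is *over $K$* if $\xi\in K$.

### 2.2 Slow Controls and Time Reversal

Fix an integer $r\ge0$ and let $0<\varepsilon\le1$.

**Definition 2.2.1.** A control $u$ on $[0,T]$ is *$\varepsilon$-slow* if it is smooth, has compact support in $(0,T)$, keeps $\xi(t)$ in $\Xi$, and satisfies

$$
\|u\|_r:=\max_{0\le j\le r}\ \sup_t|u^{(j)}(t)|\le\varepsilon .
$$

We write $z\leadsto z'$ if such a control steers $z$ to $z'$. The same notation is used on $M$.

Concatenations of $\varepsilon$-slow controls are $\varepsilon$-slow, so $\leadsto$ is transitive. It is also invariant under left translation in $G$. Below, $K\subset\Xi$ is compact. The positive constants $c,C$ may depend on the system, the energy, $r$ and $K$, but not on $\varepsilon$.

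**Time reversal.** For $z=(g,v,\xi)$ put $\bar z=(g,-v,\xi)$, and similarly on $M$. Since $E$ is even, if $z(t)$ solves (2.4) with control $u(t)$, then $\bar z(T-t)$ solves it with control $-u(T-t)$. Hence

$$
z\leadsto z'\ \text{ in time }T\quad\Longleftrightarrow\quad \bar z'\leadsto\bar z\ \text{ in time }T. \tag{2.5}
$$

**Moving the constraint.** Fix $\xi_*\in\Xi$. Cover $K$ by finitely many closed balls in $\Xi$. Join each point of $K$ by a segment to the center of a ball containing it, and join each center to $\xi_*$ by a fixed smooth path.

The resulting paths $\gamma:[0,1]\to\Xi$ can be parametrized smoothly, constant near the endpoints, with derivatives of orders $1,\dots,r+1$ bounded by a common $C\ge1$. Taking $\xi(t)=\gamma(\varepsilon t/C)$ proves the following.

**Property 2.2.2.** Every state over $K$ can be steered by an $\varepsilon$-slow control to some state over $\xi_*$ in time $C/\varepsilon$.

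## 3 Controllability of Suslov's Problem for an Arbitrary Group

### 3.1 Computation of the Lie Brackets

Write (2.4) as $\dot z=f(z)+X_u(z)$, where, for a linear map $a:\mathbb R^k\to\mathfrak g$,

$$
f=(gv,\,P_\xi E(v),\,0),\qquad X_a=(0,\,A_av,\,a),\qquad A_a=-\xi Wa^{\mathsf T},\qquad W=(\xi^{\mathsf T}\xi)^{-1}.
$$

We use the convention $[X,Y]=DY\,X-DX\,Y$. The only nonzero component of $[X_a,X_b]$ is its $v$-component,

$$
(A_bA_a-A_aA_b+\partial_aA_b-\partial_bA_a)v, \tag{3.1}
$$

where $\partial_a$ denotes differentiation with respect to $\xi$ in the direction $a$.

Fix $(v,\xi)\in M$, a vector $w\in D_\xi$ orthogonal to $v$, and $0\ne q\in\mathbb R^k$. Take the constant maps $a=vq^{\mathsf T}$ and $b=wq^{\mathsf T}$. At this point $\xi^{\mathsf T}a=\xi^{\mathsf T}b=0$, so $A_aA_b=A_bA_a=0$ and $\partial_aW=\partial_bW=0$. Therefore (3.1) equals

$$
-aWb^{\mathsf T}v+bWa^{\mathsf T}v=(q^{\mathsf T}Wq)\,w .
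$$

These vectors span the tangent space to the fiber, and the $X_a$ project onto all directions in $\Xi$. Hence the $X_a$ and $[X_a,X_b]$ span $TM$ everywhere. For $SO(3)$ and $k=1$, this is the rank computation of [1].

To include the group directions, let $\phi_t$ be the flow of $f$, and let $Y_a(t,\cdot)=\phi_t^*X_a$ be the pullback of $X_a$. Fix $z_0=(g,v,\xi)$ and put

$$
\mathcal V=\operatorname{span}\{f(z_0),\ Y_a(t,z_0),\ [Y_a,Y_b](t,z_0):\ 0<t<\tfrac12,\ a,b\}.
$$

Let $Z$ be any vector field on $M$, viewed on $N$. By the preceding computation, $(\phi_t^*Z)(z_0)\in\mathcal V$ for $0<t<\frac12$. Taking the value and the derivative at $t=0$ shows that $Z(z_0)$ and $[f,Z](z_0)$ lie in $\mathcal V$.

The $G$-component of $[f,Z]$ is $-gZ^v$, where $Z^v$ is the $v$-component of $Z$. Every vector orthogonal to $v$ occurs as $Z^v$, as one sees by rotating $v$ and $\xi$ together. Finally, $f(z_0)$ supplies the direction $gv$. Consequently,

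$$
\mathcal V=T_{z_0}N. \tag{3.2}
$$

### 3.2 Local Controllability along Free Motions

We next show that slow controls reach a ball of radius $c\varepsilon^2$ about $\phi_1(z)$, uniformly for $z$ over $K$. By left invariance and compactness, it suffices to treat $z$ in a small neighborhood of a given $z_0$. We work in a chart with values in $\mathbb R^m$, $m=\dim N$, and use the $\ell^1$ norm there. All estimates are uniform for $z$ near $z_0$.

**Expansion of the endpoint.** Let $u$ be small and supported in $(0,\frac12)$, and let $z(t)$ be the solution starting at $z$. Then $y(t)=\phi_{-t}(z(t))$ solves $\dot y=Y_{u(t)}(t,y)$. For small $|\tau|$ we have

$$
z(1+\tau)=\phi_1(F_z(\tau,u)),\qquad F_z(\tau,u):=\phi_\tau\big(y(\tfrac12)\big).
$$

Two Picard iterations give

$$
F_z(\tau,u)=z+\tau f(z)+L_zu+Q_z(u)+O\big(\tau^2+|\tau|\,\|u\|_0+\|u\|_0^3\big), \tag{3.3}
$$

where

$$
\eta_u(t)=\int_0^tY_{u(t')}(t',z)\,dt',\qquad L_zu=\eta_u(\tfrac12),\qquad Q_z(u)=\int_0^{1/2}DY_{u(t)}(t,z)\,\eta_u(t)\,dt .
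$$

The image of $L_{z_0}$ is a closed subspace. Concentrating $u$ near a time $t$ shows that it contains each $Y_a(t,z_0)$. By (3.2), we may therefore choose a basis of the form

$$
e_i=\tau_if(z_0)+L_{z_0}u_i\quad(i\le p),\qquad e_i=[Y_{a_i},Y_{b_i}](t_i,z_0)\quad(p<i\le m),
$$

with the $u_i$ smooth and compactly supported in $(0,\frac12)$. After a linear change of chart, it is the standard basis.

**Controls that produce the brackets.** Choose pairwise disjoint open intervals $J_i^\pm\subset(0,\frac12)$ close to $t_i$, for $i>p$. Shrink the neighborhood of $z_0$ so that

$$
\big|[Y_{a_i},Y_{b_i}](t,z)-e_i\big|\le\tfrac18\qquad\text{for }t\in J_i^\pm .
$$

Fix $i$ and a sign, and write $a=a_i$, $b=b_i$. Take a smooth $\psi$ with compact support in $J_i^\pm$ and $\int\psi^2=1$. For large $\omega$, set

$$
w_i^\pm(t)=\sqrt\omega\,\psi(t)\sum_{j=1}^{m+1}c_j\big(a\cos j\omega t\pm b\sin j\omega t\big).
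$$

The equation $L_zw_i^\pm=0$ imposes $m$ homogeneous linear conditions on $m+1$ coefficients. We choose a solution with $\sum_jc_j^2/j=2$. The coefficients depend on $z$ and $\omega$ but are uniformly bounded. Their continuity in $z$ will not be needed.

Integrating by parts twice gives

$$
\eta_{w_i^\pm}(t)=\frac{\psi(t)}{\sqrt\omega}\sum_j\frac{c_j}{j}\big(Y_a\sin j\omega t\mp Y_b\cos j\omega t\big)+O(\omega^{-3/2}).
$$

Substitute this into $Q_z$. Terms of nonzero frequency integrate to $O(\omega^{-1})$, so

$$
Q_z(w_i^\pm)=\pm\sum_j\frac{c_j^2}{2j}\int\psi^2\,(DY_b\,Y_a-DY_a\,Y_b)\,dt+O(\omega^{-1}).
$$

We can thus fix $\omega$, independently of $z$ and $\varepsilon$, so that

$$
L_zw_i^\pm=0,\qquad |Q_z(w_i^\pm)\mp e_i|\le\tfrac14,\qquad \|w_i^\pm\|_r\le C. \tag{3.4}
$$

The first equality also implies that $\eta_{w_i^\pm}$ vanishes outside $J_i^\pm$. Since the intervals are disjoint, $Q_z$ has no cross terms between different $w_i^\pm$.

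**Reaching a prescribed endpoint.** For $s\in\mathbb R^m$, define

$$
\tau(s)=\sum_{i\le p}s_i\tau_i,\qquad u(s)=\sum_{i\le p}s_iu_i+\sum_{i>p}\sqrt{|s_i|}\;w_i^{\operatorname{sgn}s_i},
$$

omitting terms with $s_i=0$. For fixed $z$, these are continuous in $s$. By (3.3) and (3.4),

$$
F_z(\tau(s),u(s))=z+s+R(s),\qquad |R(s)|\le\tfrac14|s|+C|s|^{3/2}.
$$

Put $\rho=c_0\varepsilon^2$. If $c_0$ is small enough, then for $|s|\le\rho$ we have $|R(s)|\le\rho/2$, $|\tau(s)|<\frac12$, and $\|u(s)\|_r\le C\sqrt\rho\le\varepsilon$.

Given $|\zeta|\le\rho/2$, the continuous map $s\mapsto\zeta-R(s)$ sends the ball $|s|\le\rho$ into itself. Brouwer's theorem provides a fixed point, at which $F_z=z+\zeta$. Applying the diffeomorphism $\phi_1$ proves part (i) below. Part (ii) follows by applying (i) at $\overline{\phi_1(z)}$ and using (2.5).

**Lemma 3.2.1 (On small corrections to a free motion).** *There is $c\in(0,1]$ such that, for all $z\in N$ over $K$ and all $0<\varepsilon\le1$:*

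*(i) if $\operatorname{dist}(z',\phi_1(z))\le c\varepsilon^2$, then $z\leadsto z'$ in time less than $2$;*

*(ii) if $\operatorname{dist}(z',z)\le c\varepsilon^2$, then $z'\leadsto\phi_1(z)$ in time less than $2$.*

By projection, the lemma also holds on $M$.

### 3.3 Existence of a Volume-Preserving Constraint

Small corrections cannot carry a trajectory away from an attractor. We therefore look for a constraint whose free motion preserves volume.

Let $d=n-k$, and let $D\subset\mathfrak g$ be a $d$-dimensional subspace with orthonormal basis $b_1,\dots,b_d$ and orthogonal projection $P_D$. By (2.2), the vector field $P_DE$ on $D$ has divergence

$$
\sum_{i=1}^d\Big((b_i,[v,b_i])+(v,[b_i,b_i])\Big)=\sum_{i=1}^d(b_i,[v,b_i]). \tag{3.5}
$$

The vanishing of this expression is the known criterion for an invariant volume [7, 8, 9]. We show that it can always be met.

Fix a subspace $V\subset\mathfrak g$ of dimension $d+1$, which is possible since $k\ge1$. Define $\chi\in V$ by $(\chi,v)=\operatorname{tr}(P_V\,\mathrm{ad}_v|_V)$ for $v\in V$. For a unit vector $\nu\in V$, put $D(\nu)=V\cap\nu^\perp$. For $v\in D(\nu)$, the divergence (3.5) equals

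$$
(\chi,v)-(\nu,[v,\nu])=(\chi+E(\nu),v).
$$

It therefore suffices to find a zero of

$$
Z(\nu)=P_{D(\nu)}\big(\chi+E(\nu)\big).
$$

This is a smooth tangent vector field on the unit sphere of $V$, and $Z(-\nu)=Z(\nu)$.

Suppose $Z$ has no zero. The homotopy $\nu\cos\theta+(Z/|Z|)\sin\theta$, $0\le\theta\le\pi/2$, shows that $Z/|Z|$ has degree one. But this map is even, so the preimages of a regular value occur in antipodal pairs and its degree is even. This is a contradiction.

Take a zero $\nu$, and choose $\xi_*$ with $D_{\xi_*}=D(\nu)$. The flow of $P_{\xi_*}E$ preserves Lebesgue measure on $D_{\xi_*}$ and the function $|v|$. It therefore preserves the round measure on the unit sphere. We have established:

**Lemma 3.3.1 (On the existence of a volume-preserving constraint).** *There is $\xi_*\in\Xi$ such that the free reduced flow on the fiber of $M$ over $\xi_*$ preserves the round measure.*

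### 3.4 Controllability of the Reduced Equations

Let $x_a,x_b$ be states over $K$ in the same component of $M$. If $k=n-1$, that component has exactly one point over $\xi_*$. Property 2.2.2 takes $x_a$ to this point. Applying the property to $\bar x_b$ and reversing time takes this point to $x_b$.

Now suppose $k\le n-2$, so that the fiber $\Sigma$ over $\xi_*$ is a sphere of positive dimension. The same argument gives $x_a',x_b'\in\Sigma$ with $x_a\leadsto x_a'$ and $x_b'\leadsto x_b$, each in time $C/\varepsilon$. It remains to join $x_a'$ to $x_b'$.

We use the spherical isoperimetric inequality of Lévy and Schmidt [16]. It states that if a nonempty closed subset of a round unit sphere has measure at least that of a cap of radius $\rho$, then its closed $\delta$-neighborhood has measure at least that of a cap of radius $\min(\rho+\delta,\pi)$. On a circle this is elementary.

Let $\delta=c\varepsilon^2$, with $c$ given by Lemma 3.2.1 for states over $\xi_*$. Set $\mathcal A_0=\{x_a'\}$, and let $\mathcal A_{j+1}$ be the closed spherical $\delta$-neighborhood of $\phi_1(\mathcal A_j)$ in $\Sigma$. Every point of $\mathcal A_j$ is reachable from $x_a'$ in time at most $2j$.

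By Lemma 3.3.1 and induction, $\mathcal A_j$ has at least the measure of a cap of radius $\min(j\delta,\pi)$. For $j\ge\pi/\delta$, it is closed and has full measure, so it equals $\Sigma$. This proves:

**Theorem 3.4.1 (On the controllability of the reduced equations).** *Any two states over $K$ in the same component of $M$ can be joined by an $\varepsilon$-slow control in time at most $C\varepsilon^{-2}$.*

### 3.5 Controllability of the Full Equations

For $x\in M$, consider the displacements produced by reduced motions that start and end at $x$:

$$
S_x=\{h\in G:\ (1,x)\leadsto(h,x)\}.
$$

By left invariance, $S_x$ is a semigroup. It suffices to find an $x$ with $S_x=G$ in each component of $M$. Indeed, given $(g_a,x_a)$ and $(g_b,x_b)$ over that component, Theorem 3.4.1 and left invariance provide $g_1,g_2\in G$ for which the first and last steps of

$$
(g_a,x_a)\leadsto(g_1,x)\leadsto(g_2,x)\leadsto(g_b,x_b) \tag{3.6}
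$$

hold. The middle step holds because $g_1^{-1}g_2\in S_x$. When $k=n-1$, changing the sign of $\xi_1$ is a symmetry that exchanges the components. Thus one such $x$ is enough in all cases.

Call $x=(v,\xi)$ *steady* if $E(v)\in\operatorname{im}\xi$. Then $\phi_t(g,x)=(g\exp(tv),x)$, so $\exp(tv)\in S_x$ for $t>0$. Since $E(v)\perp v$, every unit vector $v$ belongs to some steady state.

**Compact groups.** A compact $G$ contains a circle subgroup. Choose a unit vector $v$ and $T_0>1$ with $\exp(T_0v)=1$, and a steady state $x=(v,\xi)$. Free motion for time $T_0-1$ takes $(1,x)$ to $(\exp(-v),x)$. Lemma 3.2.1(i) then gives every displacement $h$ with $\operatorname{dist}_G(h,1)\le c\varepsilon^2$, in total time less than $T_0+1$.

Subdividing a minimizing geodesic writes any element of $G$ as a product of at most $C\varepsilon^{-2}$ such displacements. Hence $S_x=G$, and all of (3.6) takes time at most $C\varepsilon^{-2}$.

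**Noncompact groups.** In this case $\mathfrak g$ has a two-dimensional subalgebra, by the following standard facts [17].

- If $\mathfrak g$ is not semisimple, it has a nonzero abelian ideal. Take a plane in this ideal or, if the ideal is a line, any plane containing it.
- If $\mathfrak g$ is semisimple, its Cartan decomposition $\mathfrak k\oplus\mathfrak p$ has $\mathfrak p\ne0$, since otherwise $G$ would be compact by Weyl's theorem. For $0\ne A\in\mathfrak p$, the operator $\mathrm{ad}_A$ is nonzero and diagonalizable over $\mathbb R$. Take the span of $A$ and an eigenvector with nonzero eigenvalue.

Choose an orthonormal basis $A,B$ of this subalgebra with $[A,B]=\kappa B$, where $\kappa$ may be zero. Then

$$
\exp(\beta B)\exp(\alpha A)=\exp(\alpha A)\exp(e^{-\kappa\alpha}\beta B), \tag{3.7}
$$

so $H=\{\exp(\alpha A)\exp(\beta B):\alpha,\beta\in\mathbb R\}$ is a subgroup of $G$.

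Put $v(\theta)=A\cos\theta+B\sin\theta$ for $0\le\theta\le2\pi$. We first construct a continuous path of steady states $x(\theta)=(v(\theta),\xi(\theta))$.

If $E(v(\theta))$ vanishes identically, take $\xi_1(\theta)=v'(\theta)$. Otherwise this analytic function has finitely many zeros $\theta_j$ in the interval, of finite orders $m_j$, and we take

$$
\xi_1(\theta)=\frac{E(v(\theta))}{\prod_j(\theta-\theta_j)^{m_j}}.
$$

In both cases $\xi_1$ is continuous, nonzero and orthogonal to $v$, and $E(v)$ is a multiple of it. The orthogonal complements of $\operatorname{span}(v,\xi_1)$ form a trivial bundle of rank $n-2\ge k-1$ over the interval. Independent continuous sections supply $\xi_2,\dots,\xi_k$.

Call $\theta$ and $\theta'$ equivalent if each of $x(\theta)$, $x(\theta')$ can be steered to the other by an $\varepsilon$-slow control with displacement in $H$. This is an equivalence relation. For $\theta'$ near $\theta$, the two parts of Lemma 3.2.1 give

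$$
(1,x(\theta))\leadsto(\exp v(\theta),x(\theta')),\qquad (1,x(\theta'))\leadsto(\exp v(\theta),x(\theta)).
$$

The classes are therefore open, and there is only one.

Fix maneuvers leading successively through $x(0),x(\pi/2),x(\pi),x(3\pi/2)$ and back to $x(0)$, with displacements $h_1,\dots,h_4\in H$. Waiting at the four steady states for arbitrary times $t_0,\dots,t_3>0$ shows that $S_{x(0)}$ contains

$$
\exp(t_0A)\,h_1\exp(t_1B)\,h_2\exp(-t_2A)\,h_3\exp(-t_3B)\,h_4 .
$$

By (3.7), this product equals

$$
\exp\big((\alpha+t_0-t_2)A\big)\,\exp\big((\beta+p_1t_1-p_3t_3)B\big).
$$

Here $\alpha$ is constant, while $\beta$ and the positive numbers $p_1,p_3$ depend only on $t_0,t_2$. Choosing first $t_0,t_2$ and then $t_1,t_3$, we obtain every element of $H$.

In particular, $\exp(-A)\in S_{x(0)}$. Lemma 3.2.1(i), applied at $(\exp(-A),x(0))$, now shows that $S_{x(0)}$ contains a neighborhood of the identity. A semigroup with this property in a connected group is the whole group. This completes the proof of the main result.

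**Theorem 3.5.1 (On the controllability of Suslov's problem by slow constraints).** *Let $G$ be a connected Lie group of dimension $n\ge2$, let $\mathbb I$ be symmetric and positive definite, and let $1\le k\le n-1$. Fix a positive energy for (2.1) and an integer $r\ge0$.*

1. *For every $0<\varepsilon\le1$, the set reachable from a state $(g,\Omega,\xi)$ by $\varepsilon$-slow controls is its entire connected component in the energy level $N$. If $k\le n-2$, this is all of $N$. If $k=n-1$, it is one of two components.*
2. *If $G$ is compact, then for each compact $K\subset\Xi$ there is a constant $C$, independent of $\varepsilon$, such that any two states over $K$ in the same component can be joined in time at most $C\varepsilon^{-2}$.*

## 4 Controllability of Suslov's Problem for Rigid Body Motion

Now let $G=SO(3)$ and $k=1$, so that $M$ is the four-dimensional state space of [1]. Identify $\mathfrak g$ with $\mathbb R^3$ using the principal axes, and regard $\mathbb I$ as a diagonal matrix. Then

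$$
E(v)=\mathbb I^{-1}\big((\mathbb Iv)\times v\big),
$$

which vanishes for unit $v$ exactly when $v$ is an eigenvector of $\mathbb I$. We keep the inner product of Section 2, so the constraint vector of [1] is our $\mathbb I\xi$. Our aim is to perform each step of (3.6) in time $O(\varepsilon^{-1})$.

We use two explicit families of solutions of (2.3). The first, up to normalization and sign, is from [1, Section 5.1]. Any smooth curve of unit vectors $v(t)$ is realized by

$$
\xi=E(v)-\dot v, \tag{4.1}
$$

provided this vector does not vanish. For the second, suppose $E$ vanishes on a plane with orthonormal basis $p,q$. Then any smooth function $\theta(t)$ gives the solution

$$
v=p\cos\theta+q\sin\theta,\qquad \xi=-p\sin\theta+q\cos\theta. \tag{4.2}
$$

### 4.1 Steering the Angular Velocity and the Constraint

If $\mathbb I$ is scalar, the reduced system has no drift. Take the control $u$ supplied by Theorem 3.4.1 for $\varepsilon=1$. The control $\varepsilon u(\varepsilon t)$ is $\varepsilon$-slow and joins the same reduced states in time at most $C/\varepsilon$.

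Suppose $\mathbb I$ is not scalar, and fix $\xi_0\ne0$ that is not an eigenvector. Let $p,q$ be an orthonormal basis of $D_{\xi_0}$, and write $v=p\cos\theta+q\sin\theta$. By (2.2), the free motion is $\dot\theta=(v,p\times q)$.

The vector $p\times q$ is parallel to $\mathbb I\xi_0$ and hence not to $\xi_0$, so its projection onto $D_{\xi_0}$ is nonzero. Rotating the basis gives the classical equation

$$
\dot\theta=-\mu\sin\theta,\qquad\mu>0. \tag{4.3}
$$

Its only equilibria are a sink $x_+=(v_+,\xi_0)$ and a source $x_-=\bar x_+$.

**Reaching the sink.** Starting over $K$, move to the fiber over $\xi_0$ by Property 2.2.2. Use Lemma 3.2.1(i) to reach a point of this fiber at angular distance at least $c\varepsilon^2$ from $x_-$.

Along (4.3), $\tan(\theta/2)$ is multiplied by $e^{-\mu t}$. After time $O(1+\log(1/\varepsilon))$, the state is therefore within $c\varepsilon^2$ of $x_+$. Lemma 3.2.1(ii) takes it exactly to $x_+$. The total time is at most $C/\varepsilon$.

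By (2.5), every state over $K$ is reachable from $x_-$ within the same bound. It remains to steer $x_+$ to $x_-$, for one convenient choice of $\xi_0$.

**Three distinct moments of inertia.** Choose a unit vector $w$ with three nonzero components, and put $\xi_0=E(w)$. All three components of $\xi_0$ are nonzero, so it is not an eigenvector. The states $(\pm w,\xi_0)$ are steady, and hence are $x_+$ and $x_-$ in some order.

The map $E$ has only six zeros on the unit sphere. Choose a smooth path $\gamma$ on the sphere from $v_+$ to $-v_+$ that avoids them and is constant near its endpoints. Put $v(t)=\gamma(c_1\varepsilon t)$ and define $\xi$ by (4.1). For a sufficiently small constant $c_1$, the vector $\xi$ never vanishes and $\|\dot\xi\|_r\le\varepsilon$. Since $E$ is even, $\xi=\xi_0$ near both endpoints. Thus $x_+\leadsto x_-$ in time $C/\varepsilon$.

**Exactly two equal moments of inertia.** Let $\Pi$ be the two-dimensional eigenspace of $\mathbb I$. The unit vectors in $\Pi\cap D_{\xi_0}$ give equilibria of (4.3), so $v_+\in\Pi$. Choose a unit vector $q\in\Pi$ orthogonal to $v_+$, and make three moves:

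1. Keep $v=v_+$, and move $\xi$ from $\xi_0$ to $q$ within $v_+^\perp\setminus\{0\}$.
2. Use (4.2) with $p=v_+$, increasing $\theta$ from $0$ to $\pi$.
3. Keep $v=-v_+$, and move $\xi$ from $-q$ to $\xi_0$ within $v_+^\perp\setminus\{0\}$.

Since $E$ vanishes on $\Pi$, each move satisfies (2.3) under any time parametrization. Each can therefore be made $\varepsilon$-slow in time $C/\varepsilon$.

We conclude that, for every inertia tensor, any two reduced states over $K$ can be joined in time at most $C/\varepsilon$.

### 4.2 Steering the Attitude

Choose orthonormal vectors $p,q$, with $E(p)\ne0$ if $\mathbb I$ is not scalar. Let $T_0>0$ satisfy $\exp(T_0p)=1$. Consider

$$
v=p\cos\theta+q\sin\theta,\qquad \theta=s_1\theta_1+s_2\theta_2,
$$

where $\theta_1,\theta_2$ are smooth and compactly supported in $(0,T_0)$. For small $s$, this curve is realized by (4.2) if $\mathbb I$ is scalar, and by (4.1) otherwise. In both cases $\|\dot\xi\|_r=O(|s|)$, and the reduced motion begins and ends at a steady state $x$ independent of $s$.

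Start with $g(0)=1$. The smooth map $(\tau,s_1,s_2)\mapsto g(T_0+\tau)$ sends the origin to $1$. Its differential there is

$$
(\tau,s_1,s_2)\longmapsto\tau p+\sum_{i=1}^2s_i\int_0^{T_0}\theta_i(t)\,\mathrm{Ad}_{\exp(tp)}q\,dt .
$$

The rotations of $q$ about the axis $p$ span $\mathfrak g/\mathbb Rp$. Taking $\theta_1,\theta_2$ concentrated near two suitable times therefore makes this differential invertible.

By the inverse function theorem, every displacement within distance $c\varepsilon$ of $1$ is produced by an $\varepsilon$-slow control in time at most $2T_0$. Every rotation is a product of at most $C/\varepsilon$ such displacements. Hence the middle step of (3.6) also takes time at most $C/\varepsilon$.

### 4.3 The Order of the Steering Time

Sections 4.1 and 4.2 bound all three steps of (3.6). Conversely, $|\dot\xi|\le\varepsilon$ forces $|\xi_b-\xi_a|\le\varepsilon T$ for a maneuver of duration $T$. Together these give:

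**Theorem 4.3.1 (On the steering time for the rigid body).** *Let $G=SO(3)$ and $k=1$. Fix any positive definite inertia tensor, a positive energy, an integer $r\ge0$, and a compact set $K$ of nonzero constraint vectors. Let $T_\varepsilon(z_a,z_b)$ be the infimum of the times in which $\varepsilon$-slow controls steer $z_a=(g_a,\Omega_a,\xi_a)$ to $z_b=(g_b,\Omega_b,\xi_b)$. There is a constant $C$ such that*

$$
\frac{|\xi_b-\xi_a|}{\varepsilon}\le T_\varepsilon(z_a,z_b)\le\frac C\varepsilon
$$

*for all $0<\varepsilon\le1$ and all states $z_a,z_b$ of that energy over $K$.*

**Remark 4.3.2 (On reversing the stable rotation).** Time of order $\varepsilon^{-1}$ can be necessary even when $\xi_a=\xi_b$. Near the constraint $\xi_0$ of (4.3), choose the basis $p,q$ to depend smoothly on $\xi$. Then

$$
\dot\theta=-\mu\sin\theta+O(|\xi-\xi_0|+|u|).
$$

Hence there is $\rho>0$ such that the arc $|\theta|\le\pi/2$ cannot be left while $|\xi-\xi_0|\le\rho$ and $|u|\le\rho$. For $\varepsilon\le\rho$, any transfer from $x_+$ to $x_-$ therefore takes time at least $\rho/\varepsilon$.

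## 5 Conclusions

For Suslov systems with a positive definite left-invariant kinetic energy and homogeneous constraints, arbitrarily slow motion of the constraints reaches every state allowed by energy conservation and connectedness. In the setting of [1], accessibility of $(\Omega,\xi)$ is thereby replaced by controllability of $(g,\Omega,\xi)$ for every inertia tensor and every rate limit, with steering time of optimal order.

We have not determined whether the bound $O(\varepsilon^{-2})$ can be improved to $O(\varepsilon^{-1})$ for all compact groups. For noncompact groups, our time bound covers only the reduced variables. Systems with a potential energy or with inhomogeneous constraints are not treated here.
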